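# A nonmonotone conic BFGS trust-region method can cycle on a smooth strongly convex function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qu, Zhang and Zhang proved global convergence of a nonmonotone trust-region method of conic model, assuming bounded model matrices and horizontal vectors. We determine when the bound on the matrices can be dropped. We use Sorensen's conic BFGS update and exact subproblem solutions, and assume bounded horizontal vectors and a strongly convex objective with Lipschitz gradient. If the memory parameter is $M=0$, or the dimension is $n\le2$, then $\liminf\|g_k\|=0$. For $M\ge1$ and $n\ge3$, we construct a $C^\infty$ objective in this class, and starting data, for which the iterates approach a cycle of six nonstationary points. The construction requires ratio thresholds $c_0<2/3$ and $c_2\ne2/3$, which include the published values. With the quadratic BFGS model, $\liminf\|g_k\|=0$ for all $M$ and $n$.

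*Keywords:* Unconstrained optimization; Trust-region method; Conic model; Nonmonotone technique; Counterexample

## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is strongly convex and has a Lipschitz continuous gradient. We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$.

Conic models were introduced by Davidon [4]. Sorensen [13] and Ariyawansa [1] developed quasi-Newton updates for them, and Di and Sun [5] used them in a trust-region method. Qu, Zhang and Zhang [12] combined the nonmonotone rule of Grippo, Lampariello and Lucidi [6] with the following subproblem from [7]:
$$\min\ \varphi_k(s)=\frac{g_k^Ts}{1-\alpha_k^Ts}+\frac12\frac{s^TB_ks}{(1-\alpha_k^Ts)^2}\quad\text{s.t.}\quad 1-\alpha_k^Ts>0,\ \ \|s\|\le\Delta_k.\tag{1.2}$$
A related method for bound constraints is given in [15].

Theorem 3.4 of [12] implies $\liminf\|g_k\|=0$. Its hypotheses include boundedness of the horizontal vectors $\alpha_k$ and of the matrices $B_k$, and the authors refer to [1,4,13] for ways to generate them. For quadratic models, a bound on $B_k$ is unnecessary. Powell [11] showed that linear growth of $\|B_k\|$ is harmless (see [8] for complexity results with unbounded matrices), and BFGS matrices grow at most linearly on (1.1). With suitable line searches, conic quasi-Newton methods also converge on uniformly convex functions [2]. One might therefore expect the bound on $B_k$ to be removable from [12], at least for (1.1).

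We settle this question for Sorensen's update with exact subproblem solutions, keeping the assumption that $\{\alpha_k\}$ is bounded. The bound on $B_k$ can be removed if the method is monotone or $n\le2$. For ratio thresholds $c_0<2/3$ and $c_2\ne2/3$, it cannot be removed in any other case, even when $f\in C^\infty$. So the conic update and the nonmonotone rule each preserve convergence separately, but their combination does not.

Our example follows the plan of Dai [3] and Mascarenhas [10], who build an orbit approaching a polygon and then interpolate an objective. Their BFGS examples are nonconvex. Recent failure results concern DFP with line searches [9] and BFGS on nonsmooth convex functions [14]. We know of no published example in which nonmonotone acceptance makes a convergent method of BFGS type fail on a smooth, strongly convex, unconstrained problem.

Section 2 states the algorithm. Section 3 proves the convergence results, and Section 4 constructs the counterexample.

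## 2. The algorithm

For a trial step $s$ at $x_k$, define
$$f_{l(k)}=\max_{0\le j\le m(k)}f_{k-j},\qquad \mathrm{pred}_k=-\varphi_k(s),\qquad r_k=\frac{f_{l(k)}-f(x_k+s)}{\mathrm{pred}_k}.$$
We use the notation
$$z^{\otimes2}=zz^T,\qquad R(B,s)=B-\frac{(Bs)^{\otimes2}}{s^TBs}.$$
For an accepted step $s_k$, put $a_k=-g_k^Ts_k$, $b_k=g_{k+1}^Ts_k$ and $D_k=f_k-f_{k+1}$. Let
$$\beta_k=\frac{D_k+\sqrt{D_k^2+a_kb_k}}{a_k}\quad\text{if }D_k^2+a_kb_k>0,\qquad \beta_k=1\quad\text{otherwise}.\tag{2.1}$$
In the variables of (1.2), Sorensen's update is
$$\alpha_{k+1}=\frac{1-\beta_k}{a_k}g_k,\qquad y_k=\beta_kg_{k+1}-\beta_k^3g_k,\qquad B_{k+1}=\beta_k^2R(B_k,s_k)+\frac{y_k^{\otimes2}}{y_k^Ts_k}.\tag{2.2}$$

**Algorithm NCTR** ([12], with Sorensen's update).

*Step 0:* Take $0<c_3<1<c_1$, $0<c_0\le c_2<1$, $\Delta_0\ge\Delta_{\min}>0$, an integer $M\ge0$, vectors $x_0,\alpha_0$ and a matrix $B_0\succ0$. Put $k=0$, $m(0)=0$ and $M_0=M$.

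*Step 1:* Stop if $g_k=0$.

*Step 2:* Let $s_k$ be the solution of (1.2).

*Step 3:* For $k\ge1$, put $m(k)=\min\{m(k-1)+1,2M,M_k\}$. If $r_k\le c_0$, replace $\Delta_k$ by $c_3\|s_k\|$ and $M_k$ by $M_k+1$, and return to Step 2. Otherwise put $x_{k+1}=x_k+s_k$, $M_{k+1}=M_k$ and
$$\Delta_{k+1}=\begin{cases}\max\{c_1\Delta_k,\Delta_{\min}\},&r_k\ge c_2,\\ \Delta_k,&r_k<c_2.\end{cases}$$

*Step 4:* Apply (2.1) and (2.2), increase $k$ by one and return to Step 1.

**Remarks.** (i) Put $t=1-\alpha_k^Ts$ and $w=s/t$, so that $1+\alpha_k^Tw=1/t$. Then (1.2) becomes the convex problem
$$\min\ g_k^Tw+\tfrac12w^TB_kw\quad\text{s.t.}\quad\|w\|\le\Delta_k(1+\alpha_k^Tw).\tag{2.3}$$
It has a unique solution $w$. Since $0$ is feasible, $(g_k+B_kw)^Tw\le0$. Hence
$$\tfrac12w^TB_kw\le-\tfrac12g_k^Tw\le\mathrm{pred}_k\le-g_k^Tw.\tag{2.4}$$

(ii) In the first case of (2.1), $\beta_k$ solves
$$a_k\beta^2-2D_k\beta-b_k=0,\tag{2.5}$$
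and the new model interpolates the values and gradients of $f-f_{k+1}$ at $x_k$ and $x_{k+1}$. Any root $\beta$ satisfies
$$(a_k\beta-D_k)^2=D_k^2+a_kb_k,\qquad(\beta g_{k+1}-\beta^3g_k)^Ts_k=2\beta^2(a_k\beta-D_k).$$
So a root for which the last quantity is positive is the one selected by (2.1). Strong convexity gives $a_k+b_k>0$ and $D_k+b_k>0$. It follows that $\beta_k>0$, $y_k^Ts_k>0$ and $B_{k+1}\succ0$ in both cases.

(iii) The method is monotone if $M=0$. Replacing (2.1) by $\beta_k=1$ gives the quadratic BFGS model.

## 3. Convergence analysis

**Assumption 3.1.** (i) The function $f$ is strongly convex with modulus $\mu>0$, and $\nabla f$ is $L$-Lipschitz. (ii) There is a constant $A$ with $\|\alpha_k\|\le A$ for all $k$.

From now on $\Delta_k$ denotes the radius at which $s_k$ is accepted, and $\Delta_k^0$ the first radius tried at $x_k$. Thus $\Delta_{k+1}^0\ge\Delta_k$. In this section $c$ and $C$ are positive constants, independent of $k$, that may change from line to line.

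Let $F_k=\max\{f_j:\max(0,k-2M)\le j\le k\}$. Then
$$f_{k+1}\le F_k-c_0\,\mathrm{pred}_k.\tag{3.1}$$
Hence $F_k$ is nonincreasing, and the sequences $\{x_k\}$, $\{g_k\}$ and $\{s_k\}$ are bounded.

**Lemma 3.1.** *Let Assumption 3.1 hold and fix $\gamma>0$. There is $c>0$ such that, whenever a unit vector $d$ and a number $\Lambda\ge1$ satisfy $g_k^Td\le-\gamma$ and $d^TB_kd\le\Lambda$,*
$$\Delta_k\ge\min\{\Delta_k^0,c/\Lambda\},\qquad \mathrm{pred}_k\ge c\min\{\Delta_k,1/\Lambda\}.$$

**Proof.** For a trial radius $\Delta$, the feasible set of (2.3) contains the ball of radius $\Delta/(1+A\Delta)$. Minimizing along $d$ gives
$$\mathrm{pred}_k\ge\frac\gamma2\min\Big\{\frac\Delta{1+A\Delta},\frac\gamma\Lambda\Big\}\ge c\min\{\Delta,1/\Lambda\}.$$
By (2.4), the trial step $s$ satisfies
$$f_{l(k)}-f(x_k+s)\ge-g_k^Ts-\tfrac L2\|s\|^2\ge(1-A\|s\|)\,\mathrm{pred}_k-\tfrac L2\|s\|^2.\tag{3.2}$$
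If $\|s\|\le1/\Lambda$, these bounds give $r_k\ge1-C\|s\|$. So every rejected step has length at least $c/\Lambda$. The number of rejections at $x_k$ is therefore finite, and the bound on $\Delta_k$ follows. □

The next lemma is the analogue of Powell's result [11]. It holds for any positive definite matrices $B_k$.

**Lemma 3.2.** *If Assumption 3.1 holds and $\|B_k\|\le C(k+1)$, then the algorithm terminates or $\liminf\|g_k\|=0$.*

**Proof.** Suppose $\|g_k\|\ge\eta>0$ for all $k$. Apply Lemma 3.1 with $d=-g_k/\|g_k\|$. Induction gives $\Delta_k\ge c/(k+1)$, and so $\mathrm{pred}_k\ge c/(k+1)$. By (3.1),
$$F_{k+2M+1}\le F_k-\frac{c}{k+2M+1}.$$
This is impossible, because $f$ is bounded below. □

**Lemma 3.3.** *Let Assumption 3.1 hold, and suppose $\|g_k\|\ge\eta>0$ for all $k$. Then*
$$a_k\le C\,\mathrm{pred}_k,\qquad|\beta_k-1|\le Ca_k,\qquad\|B_{k+1}s_k\|=\|y_k\|\le C\|s_k\|.\tag{3.3}$$
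*Moreover, there is $\gamma_0\in(0,\eta)$ such that*
$$|b_k|\le\gamma_0\|s_k\|\quad\Longrightarrow\quad y_k^Ts_k\ge c\|s_k\|^2.\tag{3.4}$$

**Proof.** The first bound follows from (2.4), since $1-\alpha_k^Ts_k$ is bounded. The second follows from $|\beta_k-1|=\|\alpha_{k+1}\|a_k/\|g_k\|$, and it implies $|\beta_k-1|\le C\|s_k\|$. The third then follows from $y_k=\beta_k(g_{k+1}-g_k)+\beta_k(1-\beta_k^2)g_k$.

Next we show $\beta_k\ge\mu/(2L)$, which is clear if $\beta_k=1$. We have $a_k+b_k\le L\|s_k\|^2$, $D_k+b_k\ge\frac\mu2\|s_k\|^2$ and $D_k\le a_k$. If $b_k<0$, then
$$\beta_k\ge\frac{D_k}{a_k}\ge\frac{D_k+b_k}{a_k+b_k}\ge\frac{\mu}{2L}.$$
If $b_k\ge0$, then (2.5) reads $(a_k+b_k)\beta_k^2-2(D_k+b_k)\beta_k=b_k(1-\beta_k)^2\ge0$, so $\beta_k\ge\mu/L$. Finally,
$$y_k^Ts_k=\beta_k^3(a_k+b_k)+\beta_k(1-\beta_k^2)b_k\ge c\|s_k\|^2-C\|s_k\|\,|b_k|,$$
which gives (3.4). □

**Theorem 3.4.** *Let Assumption 3.1 hold. Then the algorithm terminates or $\liminf\|g_k\|=0$ in each of the following cases:*

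(i) *the quadratic BFGS model is used;*

(ii) *$M=0$;*

(iii) *$n\le2$.*

**Proof.** In case (i), $\|B_{k+1}\|\le\|B_k\|+L^2/\mu$, and Lemma 3.2 applies. In the other cases, suppose $\|g_k\|\ge\eta>0$ for all $k$. We first prove
$$\|s_k\|^2\le C\,\mathrm{pred}_k.\tag{3.5}$$

If $M=0$, then $f_{k+1}<f_k$. Hence $\frac\mu2\|s_k\|^2\le a_k$, and (3.3) gives (3.5).

If $n\le2$, let $k\ge1$ and $d=s_{k-1}/\|s_{k-1}\|$. When $|g_k^Td|>\gamma_0$, Lemma 3.1 with $\pm d$ gives $\mathrm{pred}_k\ge c\min\{\|s_k\|,1\}$, which implies (3.5). Otherwise $n=2$. Then (2.2), (3.3) and (3.4) give
$$B_k=v^{\otimes2}+\Lambda e^{\otimes2},\qquad\|v\|\le C,\quad v^Td\ge c,\quad\Lambda>0,$$
where $e$ is a unit vector orthogonal to $d$. If $\Lambda\le1$, then $\|B_k\|\le C$, and Lemma 3.1 with direction $-g_k/\|g_k\|$ gives (3.5). If $\Lambda>1$, then $B_k\succeq v^{\otimes2}+e^{\otimes2}\succeq cI$, and (2.4) gives (3.5).

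Next we use the backward induction of [6]. By (3.3) and (3.5), $|f_{j+1}-f_j|\le C\,\mathrm{pred}_j$. For $j\ge k$, (3.1) gives $c_0\mathrm{pred}_j\le F_k-f_{j+1}$, and therefore
$$F_k-f_j\le C(F_k-f_{j+1}).$$
Some $i\in[k+1,k+2M+1]$ has $f_i=F_{k+2M+1}$. Applying the last inequality at most $2M$ times yields $\mathrm{pred}_k\le C(F_k-F_{k+2M+1})$. Thus
$$\sum_k\mathrm{pred}_k<\infty,\qquad s_k\to0,\qquad\sum_k|\beta_k-1|<\infty.\tag{3.6}$$

We claim that $a_k/\|s_k\|\to0$. Otherwise $a_k\ge2\gamma\|s_k\|$ along a subsequence, for some $\gamma>0$. On this subsequence, (3.2) and (3.3) give $\liminf r_k\ge1$, so eventually $\Delta_{k+1}^0\ge\Delta_{\min}$. The vector $d=s_k/\|s_k\|$ eventually satisfies $g_{k+1}^Td\le-\gamma$ and $d^TB_{k+1}d\le C$. Lemma 3.1 then gives $\mathrm{pred}_{k+1}\ge c$, contrary to (3.6).

Since $0<a_k+b_k\le L\|s_k\|^2$, we also have $b_k/\|s_k\|\to0$. By (3.3) and (3.4), $\|B_{k+1}\|\le\beta_k^2\|B_k\|+C$ for large $k$. By (3.6), $\prod_k\max\{1,\beta_k^2\}$ is finite. So $\|B_k\|\le C(k+1)$, and Lemma 3.2 gives a contradiction. □

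## 4. The counterexample

**Theorem 4.1.** *Let $n\ge3$, and fix parameters $c_0,\dots,c_3,\Delta_{\min}$ as in Step 0, with $c_0<2/3$ and $c_2\ne2/3$. There are a strongly convex $f\in C^\infty(\mathbb R^n)$ with bounded Hessian, a point $x_0$ and a matrix $B_0\succ0$ with the following property. For every $M\ge1$, Algorithm NCTR with $\alpha_0=0$ and $\Delta_0=c_1\Delta_{\min}$ generates an infinite sequence such that:*

(i) *$\{\alpha_k\}$ is bounded, and the accepted radii satisfy $\|\alpha_k\|\Delta_k\le0.7$;*

(ii) *$D_k^2+a_kb_k>0$ for all $k$, so every update interpolates;*

(iii) *$\{x_k\}$ has exactly six limit points, and $\inf_k\|g_k\|>0$.*

The iterations come in blocks of three:

1. A full step for which the conic interpolation is almost degenerate, with $y_k^Ts_k=\varepsilon$. The new matrix nearly confines the steps to a plane.
2. A step to the trust-region boundary, which lands near the minimizer of $f$ on that plane.
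3. A long uphill step with predicted reduction $O(\varepsilon)$, which the nonmonotone rule accepts.

We write the equations of a block in a form that stays smooth at $\varepsilon=0$ and solve them there explicitly. We then perturb this solution into a sequence of blocks with $\varepsilon>0$, and finally construct $f$.

Until the end of the proof, $n=3$. Let $e_1,e_2,e_3$ be the coordinate vectors, and let
$$S(x^{(1)},x^{(2)},x^{(3)})=(-x^{(1)},x^{(3)},x^{(2)}).$$
Fix $\Delta>0$, to be chosen later. We measure steps by $\|s\|^2=s^TGs$, where
$$G=\frac1{\lambda^*}\,\mathrm{diag}\Big(\frac{4993}{243},\frac{6949}{306},\frac{6949}{306}\Big),\qquad\lambda^*=\frac{6799}{630\,\Delta^2}.$$
Then $S$ is an isometry. Apart from the norm, the algorithm is invariant under linear changes of variables. So the substitution $x\mapsto G^{1/2}x$ converts our example to the Euclidean norm.

A *block* $\xi$ consists of points $p_i$, gradients $v_i$ and values $\phi_i$ for $i=1,2,3$, a symmetric matrix $B$, and scalars $\omega_1,\omega_2,\nu,\chi,\kappa,\lambda$. Given the next block $\xi'$, put $p_4=Sp_1'$, $v_4=Sv_1'$ and $\phi_4=\phi_1'$. Define
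$$d_i=p_{i+1}-p_i,\qquad z_1=\tfrac13v_2-\tfrac1{27}v_1,\qquad z_2=v_3-v_2,\qquad z_3=v_4-v_3,$$
$$\alpha=-\frac{2v_1}{3v_1^Td_1},\qquad t=1-\alpha^Td_2,\qquad E=\tfrac19R(B,d_1),\qquad\rho=d_2^TEd_2.$$
When $B\succ0$ and $d_1,d_2$ are independent, $R(E,d_2)=q^{\otimes2}$ for a nonzero vector $q$ with $q^Td_1=q^Td_2=0$. We take $e_3^Tq>0$. For a parameter $\varepsilon$, put
$$\pi=\Big(1+\frac{\varepsilon\kappa^2}\rho\Big)^{-1/2},\qquad u=\pi\Big(z_1-\frac{\varepsilon\kappa}\rho Ed_2\Big),\qquad\zeta=\frac{\nu-\pi\omega_1}{e_3^Tu},$$
$$h=\zeta(e_3^Tq)q+\frac{\chi z_2}{z_2^Td_2},\qquad\delta=\zeta^2(e_3^Tq)^2+\frac{\chi^2}{z_2^Td_2},$$
$$N=q^{\otimes2}+\frac{z_2^{\otimes2}}{z_2^Td_2}+\frac{\delta u^{\otimes2}-\nu(uh^T+hu^T)-\varepsilon h^{\otimes2}}{\nu^2+\varepsilon\delta}.$$
The *block equations*, abbreviated $\mathcal F(\xi,\xi',\varepsilon)=0$, are
$$\begin{aligned}
&\text{(a)}\quad d_3=\omega_1d_1+\omega_2d_2+\varepsilon\zeta e_3;\\
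&\text{(b)}\quad z_1^Td_1=\varepsilon,\qquad z_1^Td_2=\varepsilon\kappa;\\
&\text{(c)}\quad v_3=-\nu u-\varepsilon h;\\
&\text{(d)}\quad z_2^Td_3=\varepsilon\chi;\\
&\text{(e)}\quad\phi_2-\phi_1=\tfrac16(v_1+9v_2)^Td_1,\qquad\phi_{i+1}-\phi_i=\tfrac12(v_i+v_{i+1})^Td_i\quad(i=2,3);\\
&\text{(f)}\quad SB'S=N+z_3^{\otimes2}/(z_3^Td_3),\qquad Bd_1=-v_1;\\
&\text{(g)}\quad v_2+(Ed_2+\kappa z_1)/t+\lambda(Gd_2-\Delta^2\alpha)=0,\qquad d_2^TGd_2=\Delta^2.
\end{aligned}$$
If $\varepsilon=0$ and (b) holds, then $u=z_1$ is parallel to $q$, and completing squares gives
$$N=\frac{\omega_1^2}{\nu^2}q^{\otimes2}+\frac{\hat z^{\otimes2}}{z_2^Td_2},\qquad\hat z=z_2-\frac\chi\nu z_1.\tag{4.1}$$

**Table 1.** The limiting block.

| $i$ | $p_i$ | $v_i$ | $\phi_i$ | $d_i$ | $z_i$ |
|---|---|---|---|---|---|
| 1 | $(1,0,0)$ | $(162,-162,36)$ | $63$ | $(-17,18,0)/35$ | $(0,0,-25)$ |
| 2 | $(18,18,0)/35$ | $(18,-18,-71)$ | $9$ | $(-18,17,0)/35$ | $(-18,18,1)$ |
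| 3 | $(0,1,0)$ | $(0,0,-70)$ | $0$ | $(-1,-1,0)$ | $(-162,36,-92)$ |

**Lemma 4.2.** *Let $\xi^*$ consist of the data in Table 1, the matrix*
$$B=\tfrac1{162}v_1^{\otimes2}+\tfrac1{18}(18,17,18)^{\otimes2}+\tfrac17(18,17,4)^{\otimes2}\succ0,$$
*and the scalars $\omega_1=-35$, $\omega_2=35$, $\nu=-14/5$, $\chi=-224/125$, $\lambda=\lambda^*$ and a suitable $\kappa$. Then $\mathcal F(\xi^*,\xi^*,0)=0$, and $\mathcal F$ is smooth near this point.*

**Proof.** Equations (a)–(e) and $Bd_1=-v_1$ follow by substitution. The vectors $(18,17,18)$ and $(18,17,4)$ both have product $0$ with $d_1$ and $-1$ with $d_2$. Therefore
$$Ed_2=-\tfrac1{1134}(450,425,198),\qquad\rho=\tfrac{25}{1134},\qquad q=\tfrac{14}{15}e_3.$$
Also $z_2^Td_2=18$, $z_3^Td_3=126$ and $\hat z=(-18,18,17)$. By (4.1), the first equation in (f) reduces to the identity
$$\tfrac1{162}(162,-162,36)^{\otimes2}+\tfrac17(18,17,4)^{\otimes2}=\tfrac{1225}9e_2^{\otimes2}+\tfrac1{126}(162,-92,36)^{\otimes2}.$$
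For (g), we have $\alpha=(\frac23,-\frac23,\frac4{27})$, $t=\frac53$ and
$$\lambda^*Gd_2=\tfrac1{1890}(-19972,\,20847,\,0).\tag{4.2}$$
This gives $d_2^TGd_2=\Delta^2$. The first two components of the other equation, multiplied by $1890$, read
$$(33570,-34445)+(-19972,20847)-(13598,-13598)=0.$$
The third component determines $\kappa$. No denominator in $\mathcal F$ vanishes, and $e_3^Tq>0$, so $\mathcal F$ is smooth. □

**Lemma 4.3.** *Let $(\xi,\xi',\varepsilon)$ be a zero of $\mathcal F$ near $(\xi^*,\xi^*,0)$, with $\varepsilon>0$. Suppose $f(p_i)=\phi_i$ and $\nabla f(p_i)=v_i$ for $1\le i\le4$. Starting from the pair $(0,B)$, the updates (2.1)–(2.2) along $p_1,p_2,p_3,p_4$ produce $(\alpha,B^{(2)})$, $(0,B^{(3)})$ and $(0,SB'S)$, where*
$$B^{(2)}=E+\frac{z_1^{\otimes2}}\varepsilon,\qquad B^{(3)}=\frac{u^{\otimes2}}\varepsilon+q^{\otimes2}+\frac{z_2^{\otimes2}}{z_2^Td_2}.$$
*The steps $d_1$ and $d_3$ are the unconstrained minimizers of their models, and $d_3$ has predicted reduction $O(\varepsilon)$. The step $d_2$ solves its subproblem with radius $\Delta$.*

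**Proof.** By (e), the numbers $\frac13,1,1$ solve (2.5) for the three steps. Since $z_i^Td_i>0$, Remark (ii) of Section 2 shows that the first case of (2.1) selects them. This gives the first pair.

By (b), $B^{(2)}d_2=Ed_2+\kappa z_1$. So (g), with $\lambda>0$, is the optimality condition for (2.3) at $w=d_2/t$. Next,
$$R(B^{(2)},d_2)=q^{\otimes2}+\frac{(Ed_2)^{\otimes2}}\rho+\frac{z_1^{\otimes2}}\varepsilon-\frac{(Ed_2+\kappa z_1)^{\otimes2}}{\rho+\varepsilon\kappa^2}=q^{\otimes2}+\frac{u^{\otimes2}}\varepsilon,$$
which gives the second pair.

We have $u^Td_1=\pi\varepsilon$ and $u^Td_2=0$. So (a) gives $u^Td_3=\varepsilon\nu$ and $q^Td_3=\varepsilon\zeta e_3^Tq$. With (c) and (d), we obtain
$$B^{(3)}d_3=\nu u+\varepsilon h=-v_3,\qquad d_3^TB^{(3)}d_3=\varepsilon(\nu^2+\varepsilon\delta).$$
This proves the claims about $d_3$ and shows that $R(B^{(3)},d_3)=N$. The remaining claims follow from (f). □

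Let $\mathcal L_0$ and $\mathcal L_1$ be the derivatives of $\mathcal F$ with respect to $\xi$ and $\xi'$ at $(\xi^*,\xi^*,0)$. Put $\mathcal L(X)=\mathcal L_0+X\mathcal L_1$. Values and gradients must come from a single function, so we restrict variations to the subspace
$$T=\{\dot\xi:\ \dot\phi_i=v_i^T\dot p_i,\ i=1,2,3\},$$
with $v_i$ as in Table 1.

**Lemma 4.4.** *The restriction of $\mathcal L(1)$ to $T$ is surjective. Its kernel contains a vector with*
$$\dot\phi_1>0,\qquad\dot v_i^T\dot p_i>0\quad(i=1,2,3).\tag{4.3}$$

**Proof.** Set $\xi'=\xi$ and $\varepsilon=0$. For surjectivity, it suffices to show that the differentials of (a)–(g) and the three forms $\dot\phi_i-v_i^T\dot p_i$ are jointly independent at $\xi^*$.

*Equations (a)–(e).* Use $z_1$ as a variable in place of $v_2$. We eliminate variables successively, each time with a nonsingular Jacobian.

- Equation (a) determines $\omega_1,\omega_2$ and $e_3^Tp_2$, because $\omega_1\ne\omega_2$.
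- Equation (b) determines the first two components of $z_1$, and (c) determines $v_3$.
- Equation (d) now reads $v_1^Td_3=0$ and determines $e_1^Tv_1$.
- Equations (e) determine $\phi_2,\phi_3$ and $e_3^Tv_1$. Indeed, their sum contains no $\phi_i$, and its right side has derivative $\frac12(Se_3)^Td_3=-\frac12$ with respect to $e_3^Tv_1$.

*Equation (f).* Keep the points and $v_1$ fixed, and vary $B,\nu,\chi$ and $e_3^Tz_1$, with $v_3=-\nu z_1$. This preserves (a)–(e). We may replace the three scalars by the local coordinates
$$\tau_1=(\omega_1e_3^Tq/\nu)^2,\qquad\tau_2=e_3^T\hat z,\qquad\tau_3=e_3^Tv_3.$$
The first equation in (f) then gives $B$ explicitly. The second becomes
$$\Big(\tau_1e_3^{\otimes2}+\tfrac1{18}\hat z^{\otimes2}+\tfrac1{126}z_3^{\otimes2}\Big)Sd_1=-Sv_1.$$
The derivative of the left side in $\tau_1$ is $\frac{18}{35}e_3$. Modulo $e_3$, its derivatives in $\tau_2$ and $\tau_3$ are nonzero multiples of $\hat z$ and $z_3$. These three vectors are independent. So (a)–(f) have independent differentials and define a manifold $\mathcal M$.

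*Equation (g).* The manifold $\mathcal M$ is invariant under changes of $\kappa$ and $\lambda$. By (4.1), it is also invariant under
$$p_i\mapsto Up_i+p,\quad v_i\mapsto\gamma U^{-T}v_i,\quad\phi_i\mapsto\gamma\phi_i+\gamma',\quad B\mapsto\gamma U^{-T}BU^{-1},\quad\lambda\mapsto\gamma\lambda,\tag{4.4}$$
where $U$ is near $I$, $\gamma$ is near $1$, $US=SU$ and $Sp=p$. Up to an invertible factor, (4.4) acts on (g) by replacing $G$ with $U^TGU$.

Matrices $U=\mathrm{diag}(U_1,U_2,U_2)$ thus change $Gd_2$ by an arbitrary small $z\in\mathrm{span}\{e_1,e_2\}$. The resulting first-order change in (g) is
$$\big(\lambda z+\dot\kappa z_1/t+\dot\lambda(Gd_2-\Delta^2\alpha),\ \ d_2^Tz\big).$$
If this vanishes, multiplying the first entry by $d_2^T$ gives $\dot\lambda\Delta^2t=0$, and then $z=0$ and $\dot\kappa=0$. So the four equations in (g) have independent differentials on $\mathcal M$.

*The three forms.* Let $J=e_2e_3^T+e_3e_2^T$. The transformations (4.4) have tangent vectors with
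$$\dot p_i=-a(e_2+e_3)-bJp_i,\qquad\dot v_i=cv_i+bJv_i,\qquad\dot\phi_i=c\phi_i+c',$$
for arbitrary real $a,b,c,c'$. These change $Gd_2$ by a multiple of $e_3$, whose effect on (g) is cancelled by a choice of $\dot\kappa$. We thus obtain vectors in $\ker\mathcal L(1)$, on which the three forms equal
$$63c+c'-126a,\qquad9c+c'-89a-\tfrac{1278}{35}b,\qquad c'-70a-70b.$$
These expressions are independent, which proves surjectivity.

They vanish for $a=1$, $b=385/822$, $c=(8-10b)/9>0$ and $c'=70(1+b)$. For this choice every $\dot\phi_i$ is positive. The products $\dot v_i^T\dot p_i$ are
$$c\dot\phi_1+126b,\qquad c\dot\phi_2+b\big(89+\tfrac{324}{35}b\big),\qquad c\dot\phi_3+70b,$$
so they are positive too. □

We call a sequence *flat* if it is $O(\vartheta^j)$ as $j\to\infty$ for every $\vartheta>0$.

**Lemma 4.5.** *There are $\theta\in(0,1)$, a $C^\infty$ curve $\xi(\tau)$ with $\xi(0)=\xi^*$, and blocks $\xi^j$ for $j\ge j_0$, such that:*

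(i) *$\dot\phi_i(\tau)=v_i(\tau)^T\dot p_i(\tau)$ for $i=1,2,3$, and (4.3) holds at $\tau=0$;*

(ii) *$\mathcal F(\xi^j,\xi^{j+1},\theta^{2j})=0$, and $\xi^j-\xi(\theta^j)$ is flat.*

**Proof.** Choose a subspace $T_0\subset T$ on which $\mathcal L(1)$ is bijective, and let $\mathcal P(X)=\mathcal L(X)|_{T_0}$. The polynomial $\det\mathcal P(X)$ is nonzero. So there are $\theta<1$ arbitrarily close to $1$ such that $\mathcal P(\theta^l)$ is invertible for all integers $l\ge1$.

We first solve $\mathcal F(\xi(\tau),\xi(\theta\tau),\tau^2)=0$ and the equations in (i) by a formal series $\xi^*+\sum_{l\ge1}\xi^{[l]}\tau^l$. With $\dot\xi$ from Lemma 4.4, put
$$\xi^{[1]}=\dot\xi-\mathcal P(\theta)^{-1}\mathcal L(\theta)\dot\xi\ \in\ T\cap\ker\mathcal L(\theta).$$
This vector tends to $\dot\xi$ as $\theta\to1$, so we can fix $\theta$ for which it satisfies (4.3).

For $l\ge2$, the equations in (i) require $\xi^{[l]}$ to lie in a translate of $T$ determined by the earlier coefficients. The block equations prescribe $\mathcal L(\theta^l)\xi^{[l]}$ in terms of the earlier coefficients. Both requirements can be met, because $\mathcal P(\theta^l)$ is invertible.

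By Borel's theorem, every formal power series is the Taylor series of a $C^\infty$ function. Choose such a curve $\xi(\tau)$. Redefine $\phi_i(\tau)$ as $\phi_i(0)+\int_0^\tau v_i^T\dot p_i$, which leaves its Taylor series unchanged. This proves (i).

It remains to remove a flat residual. For $\vartheta>0$, let $\mathcal S_\vartheta$ be the Banach space of two-sided sequences with norm $\sup_{j\in\mathbb Z}\vartheta^{-j}|\eta_j|$. The rational function $\mathcal P(X)^{-1}$ has a Laurent series $\sum_lQ_lX^l$ that converges absolutely for $0<|X|\le\vartheta_0$, for some $\vartheta_0<\theta$. Hence
$$(\mathcal Q\eta)_j=\sum_lQ_l\eta_{j+l}$$
is bounded in the norm of $\mathcal S_\vartheta$ for each $\vartheta\le\vartheta_0$. It satisfies $\mathcal L_0(\mathcal Q\eta)_j+\mathcal L_1(\mathcal Q\eta)_{j+1}=\eta_j$.

For a $T_0$-valued sequence $\eta$, let $H_j(\eta)=0$ if $j<j_0$, and otherwise let
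$$H_j(\eta)=\mathcal F\big(\xi(\theta^j)+\eta_j,\ \xi(\theta^{j+1})+\eta_{j+1},\ \theta^{2j}\big)-\mathcal L_0\eta_j-\mathcal L_1\eta_{j+1}.$$
The sequence $H(0)$ is flat. On the unit ball of $\mathcal S_{\vartheta_0}$, the function $H_j$ is Lipschitz in $(\eta_j,\eta_{j+1})$ with constant $O(\theta^j)$. For large $j_0$, the map $\eta\mapsto-\mathcal QH(\eta)$ is therefore a contraction of this ball into itself. Its fixed point gives exact solutions $\xi^j=\xi(\theta^j)+\eta_j$.

Finally, if this fixed point lies in $\mathcal S_\vartheta$ with $\vartheta\le\vartheta_0$, then $H(\eta)\in\mathcal S_{\theta\vartheta}$, and so $\eta\in\mathcal S_{\theta\vartheta}$. By induction, $\eta$ is flat. □

Let $K$ be the convex hull of the six points $p_i,Sp_i$ from Table 1.

**Lemma 4.6.** *Let $Z$ be a compact set disjoint from $K$. There is a strongly convex $f\in C^\infty(\mathbb R^3)$ with bounded Hessian such that $f\circ S=f$, $f>64$ on $Z$, and*
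$$f(p_i^j)=\phi_i^j,\qquad\nabla f(p_i^j)=v_i^j\qquad\text{for }i=1,2,3\text{ and all large }j.$$

**Proof.** We first work near $p_i(0)$. Since $\dot p_i(0)\ne0$, there is a smooth local function $\tau(x)$ that is a left inverse of the curve $p_i(\cdot)$. Put
$$\psi_i(x)=\phi_i(\tau)+v_i(\tau)^T(x-p_i(\tau))+\Lambda\|x-p_i(\tau)\|^2,\qquad\tau=\tau(x).$$
By Lemma 4.5(i), $\psi_i$ has value $\phi_i(\tau)$ and gradient $v_i(\tau)$ at $p_i(\tau)$. So at $\tau=0$ we have $\dot p_i^T\nabla^2\psi_i\,\dot p_i=\dot v_i^T\dot p_i>0$. The last term contributes $\Lambda$ times a positive semidefinite matrix with kernel $\mathbb R\dot p_i(0)$. Hence $\nabla^2\psi_i(p_i(0))\succ0$ for large $\Lambda$.

The interpolation errors of $\psi_i$ at the points $p_i^j$ are flat. For large $j$, these points are the centres of disjoint balls with radii proportional to $\theta^j$. In each ball, correct the error by an affine function times a rescaled bump function. All derivatives of these corrections are flat in $j$, so their sum is $C^\infty$ and vanishes to infinite order at $p_i(0)$. The corrected $\psi_i$ interpolates exactly and has the same Hessian at $p_i(0)$. Near $Sp_i(0)$ we use $\psi_i\circ S$.

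We now join the six local functions. The tangent planes $\ell_i(x)=\phi_i+v_i^T(x-p_i)$ from Table 1 take the following values.

| | $p_1$ | $p_2$ | $p_3$ | $Sp_1$ | $Sp_2$ | $Sp_3$ |
|---|---|---|---|---|---|---|
| prescribed value | $63$ | $9$ | $0$ | $63$ | $9$ | $0$ |
| $\ell_1$ | $63$ | $-99$ | $-261$ | $-261$ | $-819/5$ | $-63$ |
| $\ell_2$ | $27$ | $9$ | $-9$ | $-9$ | $-1287/35$ | $-62$ |
| $\ell_3$ | $0$ | $0$ | $0$ | $0$ | $-36$ | $-70$ |

By symmetry, each of the six tangent planes lies strictly below the prescribed values at the other five points. These inequalities and the positive definiteness of the Hessians persist if we subtract $\mu\|x\|^2$ from every local function, with $\mu>0$ small.

Let $\Psi$ be the supremum of the tangent planes of the modified functions at all points within distance $r$ of their base points. For small $r>0$, the function $\Psi$ is convex and globally Lipschitz, and it agrees with each modified function near its base point. Take also $r<\mathrm{dist}(Z,K)$, and put
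$$\tilde f(x)=\Psi(x)+\mu\|x\|^2+\Lambda'\max\{0,\mathrm{dist}(x,K)-r\},$$
with $\Lambda'>0$ so large that $\tilde f>65$ on $Z\cup SZ$.

A mollification $\hat f$ of $\tilde f$ has bounded Hessian and retains the modulus of strong convexity. Let $\varpi$ be a smooth cutoff that equals $1$ near the six points and has compact support in the open set where $\tilde f$ is smooth. As the mollification radius tends to zero, $\varpi(\tilde f-\hat f)\to0$ in $C^2$. So for a small radius, $\hat f+\varpi(\tilde f-\hat f)$ is smooth and strongly convex, agrees with the local functions near the six points, and exceeds $64$ on $Z\cup SZ$. Averaging it with its composition with $S$ gives $f$. □

**Proof of Theorem 4.1.** Put $\bar\Delta=c_1\Delta_{\min}$ if $c_2>2/3$, and $\bar\Delta=c_1^2\Delta_{\min}$ if $c_2<2/3$. Choose $\Delta=c_3^{i_0}\bar\Delta$, with the integer $i_0\ge1$ so large that $c_1\Delta$, $\|d_1\|$ and $\|d_3\|$ are all less than $\Delta_{\min}$. This is possible because $G$ is proportional to $\Delta^2$.

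With the data of Table 1, let
$$Z=\{p_2+s:\ d_2^TGs\ge\Delta^2,\ \ \Delta/c_3\le\|s\|\le\bar\Delta\}.$$
The affine function $(x-p_3)^TGd_2$ is nonnegative on $Z$. By (4.2), it is negative at each of the six points other than $p_3$. Since $p_3\notin Z$, the sets $Z$ and $K$ are disjoint.

Take $f$ from Lemma 4.6. Start from $x_0=p_1^{j_0}$, with $B_0$ the matrix of the block $\xi^{j_0}$. We enlarge $j_0$ so that all the approximations below hold for every $j\ge j_0$, and so that every $\phi_i^j$ is less than $64$.

Suppose that the algorithm has reached $p_1^j$ with horizontal vector $0$, the matrix of $\xi^j$, and radius $c_1\Delta_{\min}$. We follow it for three iterations, dropping the superscript $j$ and writing $\varepsilon=\theta^{2j}$.

*First iteration.* By Lemma 4.3, the trial step is $d_1$. The reference value is close to $63$ and the predicted reduction is close to $81$. So $r_k$ is close to $54/81=2/3$. The step is accepted, and the next radius is $\bar\Delta$.

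*Second iteration.* For any radius, every feasible $w$ in (2.3) has $\alpha^Tw>-1$, that is, $v_1^Tw>\frac32v_1^Td_1$. Since $v_2=\frac19v_1+3z_1$,
$$v_2^Tw+\tfrac12w^TB^{(2)}w\ \ge\ \tfrac16v_1^Td_1+3z_1^Tw+\frac{(z_1^Tw)^2}{2\varepsilon}\ \ge\ \tfrac16v_1^Td_1-\tfrac92\varepsilon\ >\ -28.\tag{4.5}$$
The unconstrained minimum of the left side is at most $-(v_2^Td_1)^2/(2\varepsilon)<-28$. So every trial step lies on the trust-region boundary, and the successive radii are $\bar\Delta,c_3\bar\Delta,\dots$.

For a radius larger than $\Delta$, the trial step $s$ has a model value no larger than that of $d_2$. By convexity in $w$ and equation (g),
$$(Gd_2-\Delta^2\alpha)^T(w-d_2/t)\ge0.$$
This is equivalent to $d_2^TGs\ge\Delta^2$. So the first $i_0$ trial points are close enough to $Z$ that $f>64$ there, and they are rejected.

At radius $\Delta$, the trial step is $d_2$. Since $m(k)\ge1$, the numerator of $r_k$ is close to $63$, and (4.5) gives $r_k>2$. The step is accepted, and the next radius is $\Delta_{\min}$.

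*Third iteration.* The rejections have raised $M_k$ to at least $2$, and $2M\ge2$. Hence $m(k)\ge2$. The trial step is $d_3$, with predicted reduction $O(\theta^{2j})$. The numerator of $r_k$ is at least
$$\phi_1^j-\phi_1^{j+1}=(1-\theta)\dot\phi_1(0)\theta^j+O(\theta^{2j}).$$
By (4.3), $r_k>1$. The step is accepted, and the next radius is $c_1\Delta_{\min}$.

By Lemma 4.3, the new point and model are the images under $S$ of those that begin block $j+1$. Both $f$ and the norm are invariant under $S$, so the argument repeats indefinitely.

The limit points are the six points $p_i,Sp_i$ of Table 1, where the gradients $v_i,Sv_i$ are nonzero. This proves (iii), and (ii) was shown in the proof of Lemma 4.3. The nonzero horizontal vectors accumulate only at $\alpha=(\frac23,-\frac23,\frac4{27})$ and $S\alpha$. Their accepted radius is $\Delta$, and $\Delta^2\alpha^TG^{-1}\alpha<0.46<0.7^2$. After the change to Euclidean coordinates, this proves (i).

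For $n>3$, add half the squared norm of the extra variables to $f$, start them at zero, and extend $B_0$ by an identity block. The matrices remain block diagonal and every trial step has zero extra components, so the iteration is unchanged. □

Theorems 3.4 and 4.1 together give the following classification.

**Corollary 4.7.** *Fix parameters with $c_0<2/3$ and $c_2\ne2/3$. Every infinite run of Algorithm NCTR that satisfies Assumption 3.1 has $\liminf\|g_k\|=0$ if and only if $M=0$ or $n\le2$.*

**Remarks.** (i) The values $c_0=0.1$ and $c_2=0.7$ used in [12] are covered. The example uses specially chosen $x_0$ and $B_0$, and we do not claim that the cycle attracts nearby starting data.

(ii) The analysis in [12] also assumes $\|\alpha_k\|\Delta_k\le\sigma<1$. Our example satisfies this at the accepted radii, but not at all the rejected ones. Lemma 3.2 shows that this does not by itself cause the failure: under Assumption 3.1, any safeguard enforcing $\|B_k\|=O(k)$ restores $\liminf\|g_k\|=0$ without that condition.
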